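# THE PRICE OF INTEGER ESTIMATES IN MINIMAX ESTIMATION FOR THE MULTIVARIATE HYPERGEOMETRIC AND MULTINOMIAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The composition of a lot is a vector of integers, but its minimax estimate, under weighted squared error plus the cost of sampling, usually is not. We find the limiting increase of the minimax risk when the estimate, possibly randomized, must be a possible composition. The limit depends on the arithmetic of the sampling fraction. We assume that this fraction converges in $(0,1)$, that every category keeps a positive share under the least favourable distribution, and that a rational limit is approached at a non-critical rate. A parallel result holds for multinomial probabilities reported on a grid.

## 1. Introduction

Let $X=(X_1,\dots,X_k)$, $k\ge2$, be the category counts in a sample of size $n$. Their distribution depends continuously on a parameter $U$ in a compact subset of $\mathbb R^k$. Following Rutkowska [11], we charge an estimate $f$ the loss

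$$\|f-U\|^2+\sum_j d_jX_j,\qquad\text{where } \|y\|^2=\langle y,y\rangle=\sum_j c_jy_j^2,\quad c_j>0. \tag{1.1}$$

The risk is denoted by $R(f,U)$ and the minimax risk by $V$. Let $W$ be the minimax risk over randomized estimators with values in a given finite set $\mathcal Z$. We study the difference

$$\Delta=W-V.$$

Our starting point is the following form of the minimax theorem, in which $Q_{\mathcal Z}(y)=\min_{z\in\mathcal Z}\|y-z\|^2$.

**THEOREM 1.** *Suppose that an estimator $\mu=\mu(X)$ has constant risk and is the posterior mean for some prior. For any prior $G$ put $g=\mathrm E_G(U\mid X)-\mu$. Then*

$$\Delta=\max_G \mathrm E_G\big[Q_{\mathcal Z}(\mu+g)-\|g\|^2\big]. \tag{1.2}$$

**Proof.** A Bayes estimator with constant risk is minimax, so the risk of $\mu$ is $V$. The unrestricted Bayes risk of $G$ is therefore $V-\mathrm E_G\|g\|^2$. Restricting the estimates to $\mathcal Z$ adds $\mathrm E_GQ_{\mathcal Z}(\mu+g)$. There are only finitely many non-randomized estimators with values in $\mathcal Z$, so $W$ is the maximum of the restricted Bayes risks. ∎

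We shall also use systematic rounding [9]. If $\sum_j y_j$ is an integer and $u$ is uniform on $[0,1)$, put

$$z_j=\lfloor y_1+\dots+y_j+u\rfloor-\lfloor y_1+\dots+y_{j-1}+u\rfloor .$$

Then $z_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ and $\sum z_j=\sum y_j$. With $\{\cdot\}$ denoting the fractional part,

$$\mathrm Ez=y,\qquad \mathrm E\|z-y\|^2=\sum_jc_j\{y_j\}(1-\{y_j\})\le\tfrac14\sum_jc_j. \tag{1.3}$$

Throughout, $|\cdot|$ is the Euclidean norm, $e_j$ are the unit vectors, $i=\sqrt{-1}$, and $\Sigma(p)=\operatorname{diag}(p)-pp^{T}$.

## 2. Integer estimates for the multivariate hypergeometric distribution

A lot of $N$ units contains $U_j$ units of category $j$, and $n<N-1$ units are drawn without replacement. The inspector has to report a composition which the lot could actually have. Thus

$$\mathcal Z=\{z\in\mathbb Z^k:\ z_j\ge0,\ \textstyle\sum z_j=N\}.$$

Put

$$\kappa=\sqrt{\frac{n(N-n)}{N-1}},\qquad r=N-n,\qquad \alpha=\frac{N\kappa}{r-\kappa},\qquad s=\frac N{n+\kappa}. \tag{2.1}$$

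Let $\theta$ be the vector with $\sum\theta_j=1$ for which $c_j(1-2\theta_j)+nd_j/(s\kappa)^2$ does not depend on $j$. If all $\theta_j>0$, then by [11] (Theorem 2 and its proof, the case $L=k$) the estimator

$$\mu=s(X+\kappa\theta) \tag{2.2}$$

has constant risk and is the posterior mean for the Pólya prior $G^0(U)\propto\prod_j\Gamma(\alpha\theta_j+U_j)/U_j!$. By (1.2) and (1.3), $0\le\Delta\le\frac14\sum c_j$.

We consider sequences of pairs $(N,n)$ under two assumptions.

**(A)** *The numbers $k,c_j,d_j$ are fixed, $N\to\infty$, $N/n\to\rho\in(1,\infty)$, and all coordinates of $\bar\theta=\lim\theta$ are positive.*

For $k=2$ the last condition reads $|d_1-d_2|<\rho(\rho-1)(c_1+c_2)$. Write $\Sigma=\Sigma(\bar\theta)$ and $\Xi=\{\xi\in\mathbb Z^k:\ \xi_k=0,\ \xi\ne0\}$.

**(B)** *Either $\rho$ is irrational, or it has denominator $b$ in lowest terms and $\delta=s-\rho$ satisfies*

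$$N^{3/4}|\delta|\to\infty,\qquad \frac{(2\pi\kappa\delta)^2}{\log N}\to\tau\in[0,\infty],\qquad \tau\,\xi\cdot\Sigma\xi\ne1\quad(\xi\in b\Xi).$$

Define the set of *resonant frequencies* by

$$S=\emptyset\ \ (\rho\text{ irrational}),\qquad S=\{\xi\in b\Xi:\ \tau\,\xi\cdot\Sigma\xi<1\}\ \ (\rho\text{ rational}).$$

If $N/n$ is constant, then $|\delta|$ is of order $N^{-1/2}$. In that case (B) holds with $\tau=0$, and $S=b\Xi$.

Let $H=\{y:\sum y_j=0\}$ and $A=H\cap\mathbb Z^k$. Give the torus $T=H/A$ its uniform probability measure. A vector $y$ with integer coordinate sum determines a point of $T$ through its first $k-1$ coordinates modulo 1. The non-trivial characters of $T$ are $\chi_\xi(y)=\exp(2\pi i\,\xi\cdot y)$, $\xi\in\Xi$. The function

$$Q(y)=\min\{\|y-z\|^2:\ z\in\mathbb Z^k,\ \textstyle\sum z_j=\sum y_j\}$$

is Lipschitz on $T$.

Let $\mathcal G(S)$ be the space of square integrable maps $\gamma:T\to H$ with mean zero whose Fourier coefficient $\int\gamma\bar\chi_\xi$ is a complex multiple of $\Sigma\xi$ for $\xi\in S$ and vanishes for $\xi\in\Xi\setminus S$. Put

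$$\Lambda(S)=\max_{\gamma\in\mathcal G(S)}\int_T\big[Q(y+\gamma(y))-\|\gamma(y)\|^2\big]\,dy. \tag{2.3}$$

The function $v\mapsto Q(y+v)-\|v\|^2$ is a minimum of affine functions. So the functional in (2.3) is concave. It is also continuous and tends to $-\infty$ at infinity, so the maximum is attained.

**THEOREM 2.** *Under (A) and (B), $\Delta\to\Lambda(S)$.*

**Proof.** Write $p=U/N$ and $D=X/n-\theta$. We have $U-\mu=-s(X-np)+s\kappa(p-\theta)$, so $\mathrm E_U|U-\mu|^2=O(N)$ uniformly in $U$.

*(a) Non-resonant frequencies.* We show that for $\xi\in\Xi\setminus S$, uniformly for $p$ in some neighbourhood of $\bar\theta$,

$$\sqrt N\,|\mathrm E_U\chi_\xi(\mu)|+\big|\mathrm E_U[(U-\mu)\chi_\xi(\mu)]\big|\to0. \tag{2.4}$$

Let $\nu=n/N$. The vector $X$ is distributed as a vector of independent binomial $(U_j,\nu)$ variables $B_j$ conditioned on $\sum B_j=n$. This event has probability of order $N^{-1/2}$. Fourier inversion gives, for any function $F$,

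$$\big|\mathrm E_U[F(X)e^{it\cdot X}]\big|\le C\sqrt N\int_{-\pi}^{\pi}\Big|\mathrm E\Big[F(B)\prod_je^{i(t_j+u)B_j}\Big]\Big|\,du .$$

Put $\Phi(u)=2N\nu(1-\nu)\sum_jp_j\sin^2\frac{t_j+u}2$. For $F=1$ the integrand is at most $e^{-\Phi}$. For $F(x)=x_j-np_j$ it is at most $C\sqrt{N\Phi}\,e^{-\Phi}$, because

$$\mathrm E[(B_j-\nu U_j)e^{ivB_j}]=U_j\nu(1-\nu)(e^{iv}-1)(1-\nu+\nu e^{iv})^{U_j-1}.$$

For every $\epsilon\in(0,1)$ we have $\int e^{-\epsilon\Phi/2}du=O(N^{-1/2})$. Hence

$$\sqrt N\,|\mathrm E_Ue^{it\cdot X}|+\big|\mathrm E_U[(X-np)e^{it\cdot X}]\big|\le C_\epsilon\sqrt N\,e^{-(1-\epsilon)\min\Phi}. \tag{2.5}$$

Take $t=2\pi s\xi$, and keep the $p_j$ away from zero. If $\rho\xi\notin\mathbb Z^k$, then $\min\Phi$ is of order $N$, since $t_k=0$. Otherwise $\xi\in b\Xi$, and we may replace $t$ by $2\pi\delta\xi$, which tends to zero. Then

$$\min\Phi\sim\tfrac12(2\pi\kappa\delta)^2\,\xi\cdot\Sigma(p)\xi. \tag{2.6}$$

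For $\xi\notin S$ and $p$ near $\bar\theta$, this eventually exceeds $(\frac12+\epsilon')\log N$ for some $\epsilon'>0$. Thus (2.4) follows from (2.5).

*(b) Priors with bounded $g$.* Consider any sequence of priors $G$ with $\mathrm E\|g\|^2=O(1)$. We prove three assertions.

1. $\mathrm E|D|^4=O(1/N)$.
2. The distribution of $\mu$ on $T$ tends to the uniform one.
3. Every limit point of $\mathrm E[g\bar\chi_\xi(\mu)]$ is zero if $\xi\in\Xi\setminus S$, and is a multiple of $\Sigma\xi$ if $\xi\in S$.

Let $q^G=q^G(X)$ be the conditional distribution of the category of an $(n+1)$-st unit drawn. For $G^0$ it equals $q=(X+\alpha\theta)/(n+\alpha)$. Since $\mathrm E_G(U\mid X)=X+rq^G$,

$$q^G=q+\frac gr,\qquad nq-X=-\frac{n\alpha}{n+\alpha}D. \tag{2.7}$$

Note that $n\alpha/(n+\alpha)$ is of order $\sqrt N$. For every function $F$,

$$\mathrm E[X_jq^G_lF(X-e_j)]=\mathrm E[X_lq_j^GF(X-e_l)]. \tag{2.8}$$

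Indeed, the left side is $n$ times the expectation of $F$, evaluated at the counts of the first $n-1$ draws, on the event that the next two draws are $j$ and $l$. By exchangeability this is symmetric in $j,l$.

Take $F(x)=(x_l/n-\theta_l)^3$ and sum over $j\ne l$. This gives

$$\mathrm E[(nq_l^G-X_l)D_l^3]=\mathrm E\big[X_l(1-q_l^G)\big((D_l-1/n)^3-D_l^3\big)\big]\ge-C(\mathrm ED_l^2+n^{-2}).$$

By (2.7), the bound $|D_l|\le1$ and the Schwarz inequality, $\sqrt N\,\mathrm ED_l^4\le C(\mathrm ED_l^4)^{1/2}+CN^{-2}$. This proves assertion 1.

By Jensen's inequality, also $\mathrm E|p-\theta|^4=O(1/N)$. So the complement of the neighbourhood in (a) has prior probability $O(1/N)$. Since $\mathrm E[g\bar\chi_\xi(\mu)]=\mathrm E[(U-\mu)\bar\chi_\xi(\mu)]$, relation (2.4) shows that both $\mathrm E\chi_\xi(\mu)$ and $\mathrm E[g\bar\chi_\xi(\mu)]$ tend to zero for $\xi\notin S$.

Now let $\xi\in S$ and $t=-2\pi\delta\xi$. Then $\bar\chi_\xi(\mu)$ equals $e^{it\cdot X}$ times a constant of modulus 1. Formula (2.8) with $F(x)=e^{it\cdot x}$ yields

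$$\mathrm E[(nq_l^G-X_l)e^{it\cdot X}]=\sum_j(e^{i(t_j-t_l)}-1)\,\mathrm E[X_lq_j^Ge^{it\cdot X}]. \tag{2.9}$$

The left side is $O(N^{1/4})$, which is $o(N|t|)$ by (B). Since $X_lq_j^G/n\to\bar\theta_l\bar\theta_j$ in mean, the right side is $-in(\Sigma t)_l\,\mathrm Ee^{it\cdot X}+o(N|t|)$. As $\Sigma\xi\neq0$, we get $\mathrm E\chi_\xi(\mu)\to0$. This completes the proof of assertion 2.

Next take distinct indices $j,l,m$. Formula (2.8) with $F(x)=(x_m+\alpha\theta_m)e^{it\cdot x}$ shows that $e^{-it_j}\mathrm E[X_jq_l^Gq_me^{it\cdot X}]$ is symmetric in $j,l$. Its alternating sum over the permutations of $j,l,m$ therefore vanishes:

$$\mathrm E\big[e^{it\cdot X}\det(e^{-it}X,\ q^G,\ q)\big]=0 .$$

Here products of vectors are coordinatewise, and the determinant uses the rows $j,l,m$. Subtract multiples of the last column from the other two. By (2.7) and assertion 1,

$$\mathrm E\big[e^{it\cdot X}\det\big((e^{-it}-1)X,\ g,\ q\big)\big]=O(N^{1/4}).$$

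Divide by $n\delta$. For any limit point $v$ of $\mathrm E[g\bar\chi_\xi(\mu)]$ we obtain $\det(\bar\theta\xi,v,\bar\theta)=0$, for every choice of three rows. Hence $v$ lies in the span of the independent vectors $\bar\theta\xi$ and $\bar\theta$; for $k=2$ this is automatic. Since $\sum v_j=0$, the vector $v$ is a multiple of $\bar\theta\xi-(\bar\theta\cdot\xi)\bar\theta=\Sigma\xi$. This proves assertion 3.

*(c) The upper bound.* Let $G$ attain the maximum in (1.2). As $\Delta\ge0$, we have $\mathrm E\|g\|^2\le\frac14\sum c_j$, so (b) applies. Pass to a subsequence on which $\Delta$ tends to its upper limit and $(\mu,g)$ converges in distribution on $T\times H$ to some $(Y,Y')$. Then $Y$ is uniform. Put $\gamma(Y)=\mathrm E(Y'\mid Y)$.

Since $(\mu+g)/N\to\bar\theta$ in probability, the bounded functions $Q_{\mathcal Z}$ and $Q$ agree at $\mu+g$ with probability tending to 1. By Fatou's lemma and concavity,

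$$\limsup\Delta\le \mathrm E\big[Q(Y+Y')-\|Y'\|^2\big]\le\int_T\big[Q(y+\gamma(y))-\|\gamma(y)\|^2\big]dy .$$

Let $v=\int\gamma$. By uniform integrability of $g$ and assertion 3, the map $y\mapsto\gamma(y-v)-v$ belongs to $\mathcal G(S)$. Replacing $\gamma$ by this map increases the last integral by $\|v\|^2$. Hence $\limsup\Delta\le\Lambda(S)$.

*(d) The posterior distribution under $G^0$.* Write $\mathrm E_0$ for expectation under $G^0$. Put

$$Z=U-\mu,\qquad K=rs\,\Sigma(q),\qquad \phi(t)=\mathrm E_0(e^{it\cdot Z}\mid X),\qquad \ell=\sqrt N|t|.$$

Given $X$, the vector $U-X=rq+Z$ counts $r$ draws from a Pólya urn with initial weights $(n+\alpha)q$. In particular $\mathrm E_0(|Z|^2\mid X)=O(N)$. The next draw from this urn has conditional distribution $q+Z/(N+\alpha)$.

Identity (2.9) holds for every exchangeable sequence, and we apply it to these draws. Since $s=(N+\alpha)/(n+\alpha)$, the vector $nq^G-X$ is replaced by $-Z/s$. Thus, uniformly in $X$,

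$$\mathrm E_0(Ze^{it\cdot Z}\mid X)=iKt\,\phi(t)+O(\ell+\ell^2). \tag{2.10}$$

For $0\le u\le1$ this gives

$$\frac d{du}\phi(ut)=-u\,(t\cdot Kt)\,\phi(ut)+O\big(|t|(\ell+\ell^2)\big).$$

So $\phi(t)=e^{-t\cdot Kt/2}+O(|t|(\ell+\ell^2))$, and

$$\mathrm E_0(Ze^{it\cdot Z}\mid X)=iKt\,e^{-t\cdot Kt/2}+O\big(\ell(1+\ell)^3\big). \tag{2.11}$$

*(e) The lower bound.* If $S=\emptyset$, it suffices to put $G=G^0$ in (1.2) and use assertion 2. Otherwise $\tau<\infty$. Fix a trigonometric polynomial $\gamma=\sum_\xi\gamma_\xi\,\Sigma\xi\,\chi_\xi$ in $\mathcal G(S)$. We construct priors for which $g$ is close to $\gamma(\mu)$.

Put $t_\xi=2\pi\delta\xi/s$, $\beta_\xi=\exp(2\pi i\rho\kappa\,\xi\cdot\theta)$ and $K^0=rs\,\Sigma(\theta)$. As $\rho\,\xi\cdot X$ is an integer, $\chi_\xi(\mu)=\beta_\xi e^{it_\xi\cdot\mu}$. Define the real function

$$w(U)=1+\sum_\xi\frac{\gamma_\xi\beta_\xi}{2\pi i\,r\delta}\exp\big(\tfrac12t_\xi\cdot K^0t_\xi+it_\xi\cdot U\big).$$

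Since $r/s\sim\kappa^2$, the definition of $S$ provides $\epsilon>0$ such that, for large $N$ and every $\xi$ in the sum,

$$\exp(\tfrac12t_\xi\cdot K^0t_\xi)\le N^{1/2-\epsilon}. \tag{2.12}$$

Therefore $w-1=O(N^{-\epsilon})$ when $|\delta|\ge N^{-1/2}$. When $|\delta|<N^{-1/2}$, the exponentials are bounded and $w-1=O(1/(N|\delta|))$. So $w\to1$ uniformly, and $dG\propto w\,dG^0$ defines a prior for large $N$.

For this prior $g=\mathrm E_0(Zw\mid X)/\mathrm E_0(w\mid X)$. We have $\sqrt N|t_\xi|=O(\sqrt{\log N})$, so (2.11) and (2.12) give

$$\mathrm E_0(Zw\mid X)=\sum_\xi\gamma_\xi\,\Sigma(q)\xi\,\chi_\xi(\mu)\exp\big(\tfrac12t_\xi\cdot(K^0-K)t_\xi\big)+O(N^{-\epsilon}\log^{3/2}N).$$

On the event $|D|\le\log^{-2}N$ this equals $\gamma(\mu)+o(1)$ uniformly. The complementary event has probability $O(N^{-1}\log^8N)$ by assertion 1, and on it $|g|=O(N^{1/2-\epsilon})$. Hence $\mathrm E_0\|g-\gamma(\mu)\|^2\to0$.

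Now (1.2), the inequality $Q_{\mathcal Z}\ge Q$ and assertion 2 give

$$\liminf\Delta\ge\int_T\big[Q(y+\gamma(y))-\|\gamma(y)\|^2\big]dy.$$

Trigonometric polynomials are dense in $\mathcal G(S)$, and the theorem follows. ∎

We now evaluate the limit.

**THEOREM 3.** *Let all $\bar\theta_j$ be positive.*

*(i) In the absence of resonance,*
$$\Lambda(\emptyset)=\frac1{12}\Big(\sum_jc_j+\frac{k-2}{\sum_j1/c_j}\Big).$$

*(ii) For every $b\ge1$,*
$$\Lambda(\emptyset)<\Lambda(b\Xi)\le\Lambda(\emptyset)+\frac1{4b^2}\sum_jc_j.$$

*(iii) We have $\Lambda(\Xi)\le\frac16\sum_jc_j$. Equality holds if and only if $k=2$ or $c_1\bar\theta_1=\dots=c_k\bar\theta_k$.*

*(iv) Let $k=2$ and let $\rho$ be rational. Let $J\in\{0,1,\dots,\infty\}$ be the number of positive integers $j$ with $\tau b^2j^2\bar\theta_1\bar\theta_2<1$. Then*
$$\Lambda(S)=\frac{c_1+c_2}{12}\Big[1+\frac1{b^2}\Big(1-\frac2{(J+1)(J+2)}\Big)\Big].$$

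For example, take $k=2$, $c_1+c_2=1$ and equal costs. Then $\Delta\to1/12$ when the sampling fraction has an irrational limit, $\Delta\to1/6$ for samples of exactly 50%, and $\Delta\to5/48$ for samples of exactly 40%.

For $k=3$ and $c_j=1$, under (A), the limit for irrational $\rho$ is $5/18$ whatever the costs. When $N/n$ is a fixed integer, the limit is $1/2$ if the costs are equal and strictly smaller if they are not.

**Proof.** (i) Put $h=1/\sum c_j^{-1}$ and $\omega_j=h/c_j$. The projection onto $H$ orthogonal for $\langle\cdot,\cdot\rangle$ is $\Pi w=w-(\sum w_j)\omega$, and $\|\Pi w\|^2=\|w\|^2-h(\sum w_j)^2$.

The set of $y\in H$ for which $0$ is a nearest point of $A$ is the image under $\Pi$ of the cube $[-\frac12,\frac12]^k$. Indeed, for $w$ in the cube and $z\in A$,

$$\|\Pi w-z\|^2-\|\Pi w\|^2=\|w-z\|^2-\|w\|^2\ge0 .$$

Conversely, the inequalities $\|y\|\le\|y-e_j+e_l\|$ say that the intervals with centres $c_jy_j$ and lengths $c_j$ meet pairwise. They then have a common point $\lambda$. The vector $w_j=y_j-\lambda/c_j$ lies in the cube and has $\Pi w=y$.

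The image of the cube is tiled by the images of the facets $w_j=\frac12$, whose volumes are proportional to $\omega_j$. The mean of $\|\Pi w\|^2$ on the $j$-th facet is $\frac1{12}\sum c_l+\frac16c_j-\frac{k+2}{12}h$. Averaging with the weights $\omega_j$ gives (i).

(ii) Let $Q_b(y)$ be the average of $Q(y+v)$ over $v\in b^{-1}A/A$. It is a minimum of functions of the form $\|y-v\|^2+\text{const}$, and it coincides with one of them near almost every point. So $Q_b$ is not constant. As $Q$ is even, it follows that $\int Q(y)\cos(2\pi\xi\cdot y)\,dy\ne0$ for some $\xi\in b\Xi$.

For $\gamma=\epsilon\,\Sigma\xi\sin(2\pi\xi\cdot y)$, the derivative of the integral in (2.3) at $\epsilon=0$ is

$$-2\pi\,(\xi\cdot\Sigma\xi)\int Q(y)\cos(2\pi\xi\cdot y)\,dy\ne0.$$

This proves the strict inequality.

Every $\gamma\in\mathcal G(b\Xi)$ has the periods $b^{-1}A$, so $\Lambda(b\Xi)\le\max Q_b$. Let $y_0$ minimize $Q_b$. A quadratic function of the above form which majorizes $Q_b$ and touches it at $y_0$ has its own minimum there. Hence $Q_b(y)\le\Lambda(\emptyset)+\|y-y_0\|^2$. Moving $y_0$ by a period and using (1.3), we can make the last term at most $\sum c_j/(4b^2)$.

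(iii) Let $y\in H$ have no integer coordinate. It is an interior point, relative to $H$, of the polytope $\{z\in H:\lfloor y_j\rfloor\le z_j\le\lceil y_j\rceil\}$, whose vertices lie in $A$. So $y$ is the mean of a random vertex $z$ that takes every vertex with positive probability. For $v\in H$,

$$Q(y+v)-\|v\|^2\le\mathrm E\|z-y-v\|^2-\|v\|^2=\sum_jc_j\{y_j\}(1-\{y_j\}).$$

The right side has integral $\frac16\sum c_j$.

Equality holds at $y$ exactly when all the vertices are nearest points of $A$ to $y+v$. The vertices span $H$ affinely, so at most one $v$ has this property. Projecting the centre of the unit cube containing $y$ shows that

$$\gamma^*(y)=\sum_j\big(\tfrac12-\{y_j\}\big)\Pi e_j$$

has it. Hence equality in (iii) holds if and only if $\gamma^*\in\mathcal G(\Xi)$.

For $k=2$ this is always so. For $k\ge3$ the characters $\exp(2\pi imy_j)$, $m\neq0$, $1\le j\le k$, are distinct. The condition then says that $\Pi e_j=e_j-\omega$ is parallel to $\Sigma e_j=\bar\theta_j(e_j-\bar\theta)$ for every $j$. This is equivalent to $\bar\theta=\omega$.

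(iv) Let $\varphi(u)=\operatorname{dist}(u,\mathbb Z)^2$. The multiplication formula for the second Bernoulli polynomial gives

$$\frac1b\sum_{j=0}^{b-1}\varphi\Big(u+\frac jb\Big)=\frac{1-b^{-2}}{12}+\frac1{b^2}\,\varphi\Big(bu+\frac{b-1}2\Big).$$

After a change of variable,

$$\frac{\Lambda(S)}{c_1+c_2}=\frac{1-b^{-2}}{12}+\frac{\lambda_J}{b^2},\qquad \lambda_J=\sup_P\int_0^1\big[\varphi(u+P(u))-P(u)^2\big]du,$$

where $P$ ranges over real trigonometric polynomials of degree at most $J$ with mean zero. We have $\lambda_0=1/12$ and $\lambda_\infty=\lim\lambda_J$, so let $1\le J<\infty$. Consider the rounding rule

$$m_J(u)=\lfloor(J+2)u\rfloor-\lfloor(J+1)u\rfloor. \tag{2.13}$$

Its error $m_J(u)-u=\{(J+1)u\}-\{(J+2)u\}$ is orthogonal to every $P$. From $\varphi(u+P)\le(m_J-u-P)^2$ and Parseval's formula,

$$\lambda_J\le\int_0^1(m_J(u)-u)^2du=\frac16-\frac1{6(J+1)(J+2)}.$$

It remains to find $P$ for which $m_J(u)$ is almost everywhere the integer nearest to $u+P(u)$.

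On $(0,1)$ the function $m_J$ alternates between 0 and 1. It switches at the $2J+1$ nodes $l/(J+1)$ and $l/(J+2)$ lying in this interval. Let $P$ interpolate $\frac12-u$ at these nodes. By symmetry $P$ is odd, and so has mean zero.

Put $F(u)=u+P(u)-\frac12$. The derivative $F'$ has at most $2J$ zeros in a period, and Rolle's theorem places all of them strictly between consecutive nodes. So $F$ changes sign exactly at the nodes and is monotone on the two outer intervals. Since $F(0)=-\frac12$ and $F(1)=\frac12$, we have $F>0$ where $m_J=1$ and $F<0$ where $m_J=0$, apart from the nodes. We only need to show that $|F|<1$ between the extreme nodes.

Put $z=e^{2\pi iu}$ and $\Omega(z)=(1+\dots+z^J)(1+\dots+z^{J+1})$. The function $z^JF$ is the sum of $z^J\log z/(2\pi i)$ and a polynomial of degree at most $2J$, and it vanishes at the zeros of $\Omega$. Its quotient by $\Omega$ is holomorphic off $[0,\infty)$, is bounded near 0 and vanishes at infinity. Cauchy's formula gives

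$$|F(u)|\le\frac{|\Omega(z)|}{2\pi}\int_0^\infty\frac{x^J\,dx}{\Omega(x)\,|x-z|}.$$

We have $|x-z|\ge\sqrt x\,|1-z|$ and $|\Omega(z)|\le4|1-z|^{-2}$. Between the extreme nodes, $|1-z|\ge4/(J+2)$. For $x=e^{2v}$,

$$\frac{\Omega(x)}{x^{J+1/2}}=\frac{\sinh(J+1)v\,\sinh(J+2)v}{\sinh^2v}\ge(J+1)(J+2)\Big(1+\frac{(J+1)^2v^2}6\Big).$$

These bounds give $|F|\le\frac{\sqrt6}{16}\big(\frac{J+2}{J+1}\big)^2<1$. ∎

In two cases we can also exhibit estimators which approach $W$.

- If $S=\emptyset$, let $z(y)$ be a nearest integer vector with the same coordinate sum as $y$, with ties broken invariantly under integer translations.
- If $k=2$, $\rho$ is rational and $1\le J<\infty$, let $z(y)$ have the same coordinate sum as $y$ and first coordinate $\lfloor b^{-1}m_J(by_1+\frac{b-1}2)\rfloor$.

Fix a positive integer $M$ and $\eta>0$. Let $\zeta=\sum_{j<k}\zeta_j(e_j-e_k)$, where the $\zeta_j$ are independent of each other and of $X$, with the Fejér density $M^{-1}(\sin\pi Mu/\sin\pi u)^2$ on $[-\frac12,\frac12]$. Put

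$$\tilde\mu=\mu+N^{-1/4}D,\qquad \psi(x)=\min\{1,(3-|x|/\eta)_+\}.$$

Let $f^0$ equal $z(\tilde\mu+\zeta)$ with probability $\psi(D)$, and the systematic rounding of $\tilde\mu$ otherwise. Since $\tilde\mu_j\ge s\kappa\theta_j-1\to\infty$, we have $f^0\in\mathcal Z$ for large $N$.

**THEOREM 4.** *Assume (A), (B) and one of the two cases above. For every $M$ and all sufficiently small $\eta$,*

$$\limsup\big[\max_UR(f^0,U)-W\big]\le\mathrm E\|\zeta\|^2=O(1/M).$$

**Proof.** The error $z(y)-y$ has mean square $\Lambda(S)$ on $T$, and its Fourier coefficients vanish on $S\cup\{0\}$. In the first case this follows from the definition and symmetry. In the second, with $u=by_1+\frac{b-1}2$, the first coordinate of the error is

$$\frac{m_J(u)-u}b+\Big(\frac{b-1}{2b}-\Big\{\frac{m_J(u)}b\Big\}\Big).$$

Under the shifts $y_1\mapsto y_1+j/b$ the first term is unchanged, while the second has mean zero and mean square $(1-b^{-2})/12$. Both claims then follow from the properties of (2.13).

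Consequently the bias $B(y)=\mathrm Ez(y+\zeta)-y$ is a trigonometric polynomial with frequencies in $\Xi\setminus S$. The function $\mathrm E\|z(y+\zeta)-y\|^2$ is continuous on $T$, with integral $\Lambda(S)+\mathrm E\|\zeta\|^2$. Expanding the squares, we get, uniformly in $U$,

$$R(f^0,U)-V=-2s\kappa N^{-1/4}\|p-\theta\|^2+\mathrm E_U\|f^0-\tilde\mu\|^2+2\mathrm E_U\big[\psi(D)\langle\tilde\mu-U,B(\tilde\mu)\rangle\big]+o(1).$$

The slope of $\tilde\mu$ is $s+O(N^{-5/4})$, so part (a) of the proof of Theorem 2 applies to $\tilde\mu$ as well. If we replace $\psi(D)$ by $\psi(p-\theta)$, the third term becomes $o(1)$ by (2.4), provided $\eta$ is small. The error of this replacement is $O(1)$, because $\psi$ is Lipschitz and $\mathrm E_U|X/n-p|^2=O(1/N)$. For $|p-\theta|\le\eta$ the error is $o(1)$, by Hoeffding's inequality.

For $|p-\theta|>\eta$ the first term tends to $-\infty$ and the others are bounded. For $|p-\theta|\le\eta$, relations (2.5) and (2.6) show that $\tilde\mu$ becomes uniform on $T$, uniformly in $U$, since either $\rho$ is irrational or $\tau>0$. The second term then tends to $\Lambda(S)+\mathrm E\|\zeta\|^2$. Theorem 2 and the bound $\mathrm E\zeta_j^2\le1/(4M)$ complete the proof. ∎

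## 3. Estimates on a grid for the multinomial distribution

Let $X$ now be multinomial with parameters $n$ and $p$. Suppose that the probabilities must be reported as multiples of $1/N$ adding up to 1. Put $U=Np$, and keep the loss (1.1) and the set $\mathcal Z$. Replace (2.1) by

$$\kappa=\alpha=\sqrt n,\qquad r=N,\qquad s=\frac N{n+\sqrt n}, \tag{3.1}$$

and define $\theta$, $\mu$, $\delta$ and $S$ as before. If all $\theta_j>0$, then by [11] (Theorem 3 and its proof) $\mu$ has constant risk and is the posterior mean for the Dirichlet prior $G^0$ with parameter $\alpha\theta$.

**THEOREM 5.** *With the definitions (3.1), assume (A), now allowing any $\rho\in(0,\infty)$, and (B). Then $\Delta\to\Lambda(S)$ for the multinomial distribution, and Theorem 4 remains true.*

**Proof.** Only three points in Section 2 depend on the model.

In (a), take the $B_j$ to be Poisson variables with means $np_j$. Then

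$$|\mathrm Ee^{ivB_j}|=e^{-2np_j\sin^2(v/2)},\qquad \mathrm E[(B_j-np_j)e^{ivB_j}]=np_j(e^{iv}-1)\,\mathrm Ee^{ivB_j}.$$

So (2.5) and (2.6) hold with $n$ in place of $N\nu(1-\nu)$ in the definition of $\Phi$.

In (b), we now have $\mathrm E_G(U\mid X)=Nq^G$, which again gives (2.7).

In (d), the posterior distribution of $p$ is Dirichlet with parameter $(n+\alpha)q$. Integration by parts gives

$$(n+\alpha)\,\mathrm E_0[(p-q)F(p)\mid X]=\mathrm E_0[\Sigma(p)\nabla F(p)\mid X].$$

Take $F(p)=e^{iNt\cdot(p-q)}$. Since $\mathrm E_0(|p-q|^2\mid X)=O(1/N)$, we obtain (2.10).

The relation $r/s\sim\kappa^2$ still holds, and the remaining arguments are unchanged. ∎

For example, take the loss $\sum(f_j-p_j)^2$ and require the estimate to be a possible vector of sample frequencies. Then $N=n$, and Theorems 5 and 3(iii) give the minimax risk

$$\frac{1-1/k}{(\sqrt n+1)^2}+\frac{k+o(1)}{6n^2}.$$

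## 4. Remarks

The unrestricted problem was solved for two categories by Hodges and Lehmann [6], and for several categories by Steinhaus [13] and Trybuła [14]. Rutkowska [11] added costs that depend on the category. Wilczyński [15] treated general quadratic losses, and Jokiel-Rokita [7] treated prediction. All these papers allow arbitrary real estimates.

Integer estimates of an integer parameter go back to Hammersley [5]; see the survey [1]. The closest earlier work in subject is that of Robson [10]. He describes complete classes and studies minimax rules for one bounded integer parameter under a monotone likelihood ratio. We know of no earlier asymptotic evaluation of $\Delta$, even for $k=2$.

Rounding of proportions with a given distribution is studied in [3], and unbiased random apportionment in [4]. The integral in Theorem 3(i) is the second moment of a Voronoi cell and is not itself new. For equal weights it is in Conway and Sloane [2], and the formula of de Jong and Shokrieh [8] for lattices of weighted graphs covers general weights. Adding noise to remove harmonics of a rounding error, as in Theorem 4, is the technique of dithering [12].

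Simply rounding (2.2) to the nearest integer can raise the maximal risk by order $\sqrt N$, although $\Delta$ is bounded. To see this, assume (A) with $k=2$ and $N=\rho n$ for an integer $\rho$, and let $\varepsilon(u)=\lfloor u+\frac12\rfloor-u$. We have $\mu_1\equiv(\delta/s)\mu_1+\rho\kappa\theta_1\pmod 1$. Given $y$, choose $U_1=N\theta_1+O(\sqrt N)$ so that $(\delta/s)U_1+\rho\kappa\theta_1\to y$ modulo 1. The variable $(\delta/s)(\mu_1-U_1)$ has bounded second moment and tends to a non-degenerate centred normal variable $Y$. The excess risk is therefore

$$2(c_1+c_2)\frac s\delta\big(\mathrm E[Y\varepsilon(y+Y)]+o(1)\big).$$

As a function of $y$, the expectation has mean zero and a non-zero first Fourier coefficient. So it takes both signs, and $|s/\delta|$ is of order $\sqrt N$.

The following cases remain open.

- Assumption (A) excludes the case in which some categories disappear from the least favourable distribution ($L<k$ in [11]) or have shares tending to zero.
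- For rational $\rho$, assumption (B) excludes the window $s-\rho=O(N^{-3/4})$ and the values of $\tau$ at which $S$ jumps.
- Outside the two cases of Theorem 4 we determine the limit of $\Delta$ but give no explicit estimator.

We also claim no rate of convergence. For constant $N/n$, the ratio defining $\tau$ tends to zero only like $1/\log N$, so the limit may be approached very slowly.

## STRESZCZENIE

Badamy, o ile wzrasta ryzyko minimaksowe przy stracie (1.1), gdy od oszacowania składu partii żąda się, by było możliwym składem, a więc wektorem liczb całkowitych. Dopuszczamy estymatory zrandomizowane. Przy założeniach (A) i (B) wzrost ten dąży do wielkości (2.3), która zależy od własności arytmetycznych granicy ilorazu $N/n$. Podajemy jej jawną postać dla granicy niewymiernej oraz dla dwóch kategorii. Wyniki przenoszą się na rozkład wielomianowy z oszacowaniami będącymi wielokrotnościami $1/N$.
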